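# LOCAL POWER OF STRUCTURE-ADAPTIVE SAMPLING: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Han, Ma, Ren and Wang (2023) asserts that a kernel lack-of-fit test has its best local power when the sampling density is proportional to the squared signal. We show by a counterexample that the theorem is false as stated, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem. The proposed density is the unique optimum among densities of no larger $L^2$ norm, and it improves on uniform sampling. For parametric models, no extra assumption is needed. For semiparametric models, we add three conditions and show that none can be omitted.

*Keywords and phrases:* Lack-of-fit test; Local alternative; Quadratic form; Sampling design; Semiparametric regression.

## 1. Introduction

When only a few responses can be collected from a large pool of covariates, the power of a model check depends on where they are collected. Han, Ma, Ren and Wang (2023), hereafter HMRW, study this question for a weighted version of the test of Zheng (1996). Their Theorem 1 states that, against a local departure in the direction $l$, the sampling density $f_*\propto l^2$ gives the best asymptotic power. All our references to that paper are to the accepted manuscript, SS-2020-0303.

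Their argument has two steps. The first identifies the limiting power as an increasing function of $\int l^2f$. The second observes that $f_*$ gives equality in

$$\int l^2f\le\Big(\int l^4\Big)^{1/2}\Big(\int f^2\Big)^{1/2}.$$

The right side depends on $f$, so equality does not imply that the left side is maximal. In fact, $f_*$ is a maximizer only when $l^2$ is constant. **The theorem is therefore false as stated, and what we prove is a corrected version.**

Most of the work lies in the first step, and this is the step we simplify. HMRW base it on several lemmas deferred to a supplement. The usual route to such limits is the martingale central limit theorem for degenerate U-statistics of Hall (1984); see Zheng (1996) and Kankanala and Zinde-Walsh (2022). Our proof rests on two elementary bounds for one matrix and on Lyapunov's theorem for independent summands. It needs no martingale limit theorem, no U-statistic projection, and no uniform convergence rate for the kernel part of the fit.

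The tools have precedents. The matrix viewpoint appears in Guerre and Lavergne (2005). Reducing a quadratic statistic to conditionally independent blocks is the method of Robins et al. (2016), and our moment lemma is a case of the inequalities of Whittle (1960). Designs for lack-of-fit testing were studied earlier, under maximin criteria, by Wiens (1991) and Biedermann and Dette (2001).

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Test construction

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(X,\varepsilon)$. For a given direction $\theta$, the index $\omega=\theta^\top X$ has density $f$ with compact support $\Omega$. Changing the design changes $f$ and leaves the law of $(X,\varepsilon)$ given $\omega$ fixed. We assume $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid\omega)=\sigma^2>0$. As in the proof of HMRW, the responses are

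$$Y_i=G(X_i;\beta^*,g^*)+\delta_nl(\omega_i)+\varepsilon_i,\qquad \delta_n=(nh^{1/2})^{-1/2},\tag{2.1}$$

where $\beta^*$ is a finite-dimensional parameter and $g^*=(g_1^*,\dots,g_q^*)$ is a vector of functions. The null hypothesis is $l=0$, and parametric models have $q=0$.

Write $K_h(\cdot)=K(\cdot/h)/h$, and let $A$ be the symmetric matrix with zero diagonal and

$$A_{ij}=\frac{K_h(\omega_i-\omega_j)}{(n-1)\sqrt{f(\omega_i)f(\omega_j)}},\qquad i\ne j.$$

With residuals $\hat\epsilon_i=Y_i-G(X_i;\hat\beta,\hat g)$, the statistic of HMRW is

$$T_f=\frac{\sqrt h\,\hat\epsilon^\top A\hat\epsilon}{\sigma_V},\qquad \sigma_V^2=2\sigma^4|\Omega|\int K^2,$$

where $|\Omega|$ is the Lebesgue measure of $\Omega$. The test rejects when $T_f$ exceeds the upper-$\alpha$ normal quantile $z_\alpha$.

### 2.2 Local power

Throughout, $C$ is a finite constant that does not depend on $n$ and may change from line to line.

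**Assumption 1.** *(Moments)* $\mathbb E(\varepsilon^4\mid X)\le C$.

**Assumption 2.** *(Density)* $f$ belongs to the class $\mathcal F$ of continuous, strictly positive densities on $\Omega$.

**Assumption 3.** *(Kernel)* $K$ is a bounded symmetric probability density.

**Assumption 4.** *(Model)* $G(x;\beta,g)$ depends on $g$ through the values $g_k(u_k(x))$, where each $u_k$ is a measurable map into a compact set $\Gamma\subset\mathbb R$. The gradient of $G$ with respect to $\beta$ and these values is Lipschitz in them, uniformly in $x$. Its value $D(x)$ at $(\beta^*,g^*)$ satisfies $\mathbb E\|D(X)\|^2<\infty$.

**Assumption 5.** *(Estimators)* $\hat\beta-\beta^*=O_p(n^{-1/2})$. With $u_{kj}=u_k(X_j)$ and $Q_b(\cdot)=Q(\cdot/b)/b$,

$$\hat g_k(\nu)-g_k^*(\nu)=R_k(\nu)b^r+\frac{H_k(\nu)}n\sum_{j=1}^n\phi_k(X_j)Q_b(u_{kj}-\nu)\varepsilon_j+\rho_k(\nu).\tag{2.2}$$

Here $R_k,H_k,\phi_k$ are bounded, $Q$ is bounded and integrable, and $\sup_\Gamma|\rho_k|=O_p(n^{-1/2})$.

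**Assumption 6.** *(Bandwidths)* $h,b\to0$, $nh\to\infty$, $nb\to\infty$ and $nh^{1/2}b^{2r}\to0$.

**Assumption S.** *(Required only when $q\ge1$)*

- (a) Each $u_k(X)$ has a bounded density.
- (b) $h/b^2\to0$.
- (c) For each $k$, $\sup_{|\nu-\nu'|\le h^{1/4}}|\rho_k(\nu)-\rho_k(\nu')|=o_p(n^{-1/2})$.

**Remark 1.** Assumptions 1–6 are those of HMRW, with unused smoothness and moment requirements removed. They print the bias in (2.2) as $b^2$. We write $b^r$, which matches their bandwidth condition and is the same when $r=2$.

Assumption S is additional. Conditions like (b) appear in Fan and Li (1996), and the choice $h\asymp n^{-(2+\eta)/5}$, $\eta>0$, recommended by HMRW satisfies (b) when $b\asymp n^{-1/5}$. Condition (c) holds if $\rho_k$ is a linear combination of finitely many fixed continuous functions with $O_p(n^{-1/2})$ coefficients, up to a uniformly $o_p(n^{-1/2})$ error. □

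**Theorem 1.** *Suppose Assumptions 1–6 and S hold, and $l$ is bounded and measurable. Under (2.1),*

$$T_f\xrightarrow{\mathcal L}\mathcal N\big(\mu(f)/\sigma_V,\,1\big),\qquad \mu(f)=\int_\Omega l^2f.$$

*Hence the power converges to $\Pi(f)=\Phi\{\mu(f)/\sigma_V-z_\alpha\}$.*

### 2.3 Optimal sampling strategy

The next theorem replaces Theorem 1 of HMRW.

**Theorem 2.** *Let $l$ be continuous and nowhere zero on $\Omega$, and put $f_*=l^2/\int l^2$. If $l^2$ is constant, then $\Pi$ is constant on $\mathcal F$. Otherwise, the following hold.*

*(i) The density $f_*$ is the unique maximizer of $\Pi$ over $\{f\in\mathcal F:\int f^2\le\int f_*^2\}$. In particular, it is strictly better than the uniform density.*

*(ii) For every $t\in(0,1]$, the density $(1-t)f_*+t\,l^4/\int l^4$ lies in $\mathcal F$ and is strictly better than $f_*$.*

*(iii) The supremum of $\Pi$ over $\mathcal F$ is $\Phi(\max_\Omega l^2/\sigma_V-z_\alpha)$, and it is not attained.*

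The quantity $|\Omega|\int f^2-1$ is the $\chi^2$ divergence of $f$ from the uniform density. Part (i) thus says that $f_*$ is best among designs that are no farther from uniform than it is. Part (ii) says that, without this restriction, it is not even a local maximizer.

## 3. Examples

### 3.1 A counterexample to unrestricted optimality

Let $X=(\omega,Z)^\top$ and $\Omega=[1,2]$. Take $\omega\sim f$, a symmetric random sign $Z$, and $\varepsilon\sim\mathcal N(0,1)$, all independent. We check the linear model $G(X;\beta)=\beta Z$ when

$$Y=\beta^*Z+\delta_n\omega+\varepsilon,$$

so that $l(\omega)=\omega$ is smooth and bounded away from zero.

For every $f\in\mathcal F$, the population least squares coefficient is $\mathbb E(ZY)=\beta^*$. The estimator $\hat\beta=n^{-1}\sum_iZ_iY_i$ is unbiased with variance $O(1/n)$. With $h=n^{-1/2}$ and any kernel allowed by HMRW, both their assumptions and ours hold for every $f\in\mathcal F$. Theorem 1 gives the following values.

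| Sampling density | $\mu(f)$ | Limiting power for $\alpha=0.05$, $\int K^2=3/5$ |
|---|---|---|
| Uniform | $7/3$ | 0.69 |
| $f_*=3\omega^2/7$ | $93/35$ | 0.78 |
| $5\omega^4/31$ | $635/217$ | 0.85 |
| Supremum over $\mathcal F$ | $4$ | 0.98 |

Since $635/217>93/35$, the third design beats $f_*$ for every such kernel and every level. This disproves Theorem 1 of HMRW. It also disproves the inequality $\int l^2f\le\int l^4/\int l^2$ stated after their Theorem 2.

### 3.2 The additional conditions

**Proposition 1.** *If any one of S(a), S(b) and S(c) is omitted, then Theorem 1 can fail under the null hypothesis, even when Assumptions 1–6 of HMRW all hold.*

## 4. Concluding remarks

Sampling in proportion to the squared signal does improve on uniform sampling, and it is optimal in the restricted sense of Theorem 2(i). It is not optimal over all designs, because $\mu(f)$ is linear in $f$ and rewards concentration where $|l|$ is largest. Like the theorem they replace, our results concern a given direction and a given density. We do not treat the later results of HMRW on estimating these from a pilot sample.

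## A. Appendix: Proofs

We first prove two moment lemmas. Lemma A.3 then handles the noise and Lemma A.4 the fitted model, after which the theorems follow.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_4=(\mathbb EU^4)^{1/4}$. Put

$$d_i=\sum_jA_{ij},\qquad w_i=1+\|D(X_i)\|,\qquad \Delta_i=G(X_i;\hat\beta,\hat g)-G(X_i;\beta^*,g^*).$$

Since $f$ is bounded above and below and $K$ is a bounded density,

$$0\le A_{ij}\le \frac C{nh},\qquad \mathbb E(A_{ij}\mid X_i)\le \frac Cn.\tag{A.1}$$

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb E\xi_i^4\le C$. For a fixed vector $a$ and a fixed matrix $B$ with zero diagonal,*

$$\|a^\top\xi\|_4\le C\|a\|,\qquad\|\xi^\top B\xi\|_4\le C\|B\|_F.$$

*Proof.* We use a standard induction; see Rio (2009) for a sharp form. If $\mathbb E(V\mid U)=0$, $s=\|U\|_4$ and $t=\|V\|_4$, then Hölder's inequality gives

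$$\mathbb E(U+V)^4\le s^4+6s^2t^2+4st^3+t^4\le(s^2+4t^2)^2.$$

Hence $\|\sum_jV_j\|_4^2\le4\sum_j\|V_j\|_4^2$ whenever each $V_j$ is centered given its predecessors. Taking $V_j=a_j\xi_j$ proves the first bound. Taking $V_j=\xi_j\sum_{i<j}(B_{ij}+B_{ji})\xi_i$ and using the first bound proves the second. □

**Lemma A.2.** *(i) We have $\mathbb E\|A\|_F^2\le C/h$, $\mathbb E(d_i^2\mid X_i)\le C$ and $\mathbb E\|Aw\|^2\le Cn$.*

*(ii) If $B_{ij}$ is a symmetric function of $(\omega_i,\omega_j)$ with $|B_{ij}|\le CA_{ij}$, then $\operatorname{Var}(n^{-1}\sum_{i\ne j}B_{ij})\le C/n$.*

*Proof.* By (A.1), $\mathbb E(A_{ij}^2\mid X_i)\le C/(n^2h)$. For distinct $i,j,k$, integrating first over $X_k$ shows that the conditional mean of $A_{ij}A_{ik}$, given $X_i$ or given $X_j$, is at most $C/n^2$. Part (i) follows on expanding the squares and using $2w_jw_k\le w_j^2+w_k^2$ and $nh\to\infty$.

For (ii), taking positive and negative parts reduces the claim to $B_{ij}\ge0$. Terms with disjoint index pairs are independent, and every other covariance is at most the mean of the product. Therefore $\operatorname{Var}(\sum B_{ij})\le C\sum_i\mathbb Ed_i^2\le Cn$. □

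Let $z$ be any vector determined by $X_1,\dots,X_n$ with $|z_i|\le Cw_i$. Then $\|Az\|\le C\|Aw\|$. Taking second moments given the covariates and using Lemma A.2(i), we obtain

$$\mathbb E\big|\sqrt h\,\varepsilon^\top Az\big|\le C\sqrt{nh},\qquad h\,\mathbb E\|A\varepsilon\|^2\le C.\tag{A.2}$$

**Lemma A.3.** $\sqrt h\,\varepsilon^\top A\varepsilon\xrightarrow{\mathcal L}\mathcal N(0,\sigma_V^2)$.

*Proof.* Cover $\Omega$ by $O(h^{-1/2})$ consecutive disjoint intervals $I_m$ of length $\sqrt h$. Form $A'$ from $A$ by setting to zero the entries for which $\omega_i$ and $\omega_j$ lie in different intervals. The densities cancel in $\mathbb EA_{ij}^2$, so continuity of translation in $L^1$ and dominated convergence give

$$h\,\mathbb E\|A\|_F^2=\frac n{n-1}\int K^2(t)\,|\Omega\cap(\Omega-ht)|\,dt\longrightarrow\tau:=|\Omega|\int K^2.$$

If $s$ and $s+ht$ lie in different intervals, then $s$ is within $h|t|$ of an endpoint. The same calculation therefore gives

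$$h\,\mathbb E\|A-A'\|_F^2\le C\int K^2(t)\min(1,\sqrt h\,|t|)\,dt\longrightarrow0.$$

By Lemma A.1, applied given $\omega_1,\dots,\omega_n$, we may replace $A$ by $A'$. Now $\sqrt h\,\varepsilon^\top A'\varepsilon=\sum_mU_m$, where we define

$$U_m=\sqrt h\sum_{\omega_i,\omega_j\in I_m}A_{ij}\varepsilon_i\varepsilon_j,\qquad v_m=h\sum_{\omega_i,\omega_j\in I_m}A_{ij}^2.$$

Given $\omega_1,\dots,\omega_n$, the $U_m$ are independent and centered. Their variances are $2\sigma^4v_m$, and their fourth moments are at most $Cv_m^2$ by Lemma A.1.

Since $nhA_{ij}^2\le CA_{ij}$, Lemma A.2(ii) bounds the variance of each $v_m$, and that of $\sum_mv_m$, by $C/n$. Also, (A.1) gives $\mathbb Ev_m\le C\Pr(\omega\in I_m)\le C\sqrt h$. Thus

$$\sum_mv_m\xrightarrow{P}\tau,\qquad \mathbb E\sum_mv_m^2\le Ch^{-1/2}(h+n^{-1})\longrightarrow0.$$

Every subsequence has a further subsequence along which $\sum v_m\to\tau$ and $\sum v_m^2\to0$ almost surely. Along it, Lyapunov's theorem gives the conditional limit $\mathcal N(0,2\sigma^4\tau)$. Bounded convergence removes the conditioning. □

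**Lemma A.4.** $\sqrt h\sum_id_i\Delta_i^2=o_p(1)$ *and* $\sqrt h\,\varepsilon^\top A\Delta=o_p(1)$.

*Proof.* Let $e_i$ be the vector consisting of $\hat\beta-\beta^*$ and the errors $(\hat g_k-g_k^*)(u_{ki})$, $k\le q$. By Assumption 4,

$$|\Delta_i-D(X_i)^\top e_i|\le C\|e_i\|^2.\tag{A.3}$$

Let $\zeta_{ki}$ be the middle term on the right of (2.2) at $\nu=u_{ki}$, and put $N_{ki}=\sum_jQ^2\{(u_{kj}-u_{ki})/b\}$. Given $X_i$, the summands of $N_{ki}$ are independent, bounded and nonnegative, with total mean at most $Cnb$ by S(a). So $\mathbb E(N_{ki}^2\mid X_i)\le C(nb)^2$. Lemma A.1, applied given all the covariates, and S(b) yield

$$\mathbb E(\zeta_{ki}^4\mid X_i)\le C(nb)^{-4}\,\mathbb E(N_{ki}^2\mid X_i)\le C(nb)^{-2}=o(\delta_n^4).$$

By Cauchy–Schwarz and Lemma A.2(i), we also have $\mathbb E(d_i\zeta_{ki}^2\mid X_i)\le C/(nb)=o(\delta_n^2)$ and $\mathbb E\sum_id_iw_i^2\le Cn$. All other contributions to $e_i$ are $O_p(n^{-1/2}+b^r)=o_p(\delta_n)$, uniformly in $i$. Markov's inequality now gives

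$$\sum_i\|e_i\|^4=o_p(n\delta_n^4)=o_p(1),\qquad\sum_id_iw_i^2\|e_i\|^2=o_p(n\delta_n^2)=o_p(h^{-1/2}).\tag{A.4}$$

By (A.3) and the first bound in (A.4), $|\Delta_i|\le Cw_i\|e_i\|$ for all $i$, with probability tending to one. The second bound in (A.4) then proves the first assertion.

For the second assertion, partition $\Gamma$ into $O(h^{-1/4})$ cells of diameter at most $h^{1/4}$. On each cell, replace $\rho_k$ by its value at one point. By S(c), the error is uniformly $o_p(n^{-1/2})$. Substituting (2.2) in (A.3) gives

$$\Delta=b^rz_0+\sum_{m=1}^Jt_mz_m+y+S\varepsilon,$$

with the following terms.

- The vectors $z_0,\dots,z_J$ are determined by the covariates, and their $i$th entries are bounded in absolute value by $Cw_i$.
- The $t_m$ are the coordinates of $\hat\beta-\beta^*$ and the chosen values of the $\rho_k$. Thus $J=O(h^{-1/4})$ and $\max_m|t_m|=O_p(n^{-1/2})$.
- The vector $y$ collects the Taylor and cell errors, so $\|y\|\le C(\sum_i\|e_i\|^4)^{1/2}+\|w\|\,o_p(n^{-1/2})=o_p(1)$.
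- The vector $S\varepsilon$ collects the terms involving the $\zeta_{ki}$. The matrix $S$ is determined by the covariates, and $|S_{ij}|\le Cw_i/(nb)$.

By (A.2), the first three terms contribute to $\sqrt h\,\varepsilon^\top A\Delta$ at most

$$O_p(b^r\sqrt{nh})+O_p(Jn^{-1/2}\sqrt{nh})+\sqrt h\,\|A\varepsilon\|\,\|y\|=O_p(h^{1/4})+o_p(1).$$

For the last term, put $B=AS$, so that $|B_{ij}|\le C(Aw)_i/(nb)$. Separating the diagonal and applying Lemmas A.1 and A.2(i), we get

$$\mathbb E\big(|\varepsilon^\top B\varepsilon|\,\big|\,X_1,\dots,X_n\big)\le C\Big(\sum_i|B_{ii}|+\|B\|_F\Big)\le\frac{C\sqrt n\,\|Aw\|}{nb}=O_p(1/b).$$

Its contribution is $O_p(\sqrt h/b)=o_p(1)$ by S(b). When $q=0$, every term involving $b$ or $\rho_k$ is absent. □

**Proof of Theorem 1.** Let $\ell_i=l(\omega_i)$. Since $\hat\epsilon=\varepsilon+\delta_n\ell-\Delta$ and $\sqrt h\,\delta_n^2=1/n$,

$$\sigma_VT_f=\sqrt h\,\varepsilon^\top A\varepsilon+\frac{\ell^\top A\ell}n+2\sqrt h\,\varepsilon^\top A(\delta_n\ell-\Delta)+\sqrt h\,\Delta^\top A(\Delta-2\delta_n\ell).\tag{A.5}$$

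The first term converges to $\mathcal N(0,\sigma_V^2)$ by Lemma A.3.

The second has variance $O(1/n)$ by Lemma A.2(ii). Its mean is $\int\lambda\,(K_h*\lambda)$, where $\lambda=l\sqrt f\,\mathbf 1_\Omega$. Because $K_h*\lambda\to\lambda$ in $L^2$, this term converges in probability to $\int\lambda^2=\mu(f)$.

The third is $o_p(1)$ by (A.2), the identity $\delta_n\sqrt{nh}=h^{1/4}$, and Lemma A.4.

For the fourth, Cauchy–Schwarz with weights $A_{ij}$ gives, for all vectors $x$ and $x'$,

$$|x^\top Ax'|^2\le\Big(\sum_id_ix_i^2\Big)\Big(\sum_id_ix_i'^2\Big).$$

We have $\sqrt h\sum_id_i(\delta_n\ell_i)^2\le Cn^{-1}\sum_id_i=O_p(1)$. Lemma A.4 therefore shows that the fourth term is $o_p(1)$. Slutsky's theorem completes the proof. □

**Proof of Theorem 2.** Since $\Pi$ is a continuous, strictly increasing function of $\mu$, it suffices to consider $\mu$. The case of constant $l^2$ is immediate, so suppose $l^2$ is not constant.

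(i) Expanding the square verifies the identity

$$\mu(f_*)-\mu(f)=\frac12\Big(\int l^2\Big)\Big\{\int(f-f_*)^2+\int f_*^2-\int f^2\Big\}.$$

The right side is positive whenever $f\ne f_*$ and $\int f^2\le\int f_*^2$. The uniform density meets both conditions, since it minimizes $\int f^2$.

(ii) The functions $|l|$ and $|l|^3$ are not proportional, so $(\int l^4)^2<\int l^2\int l^6$. This says that $\mu(f_*)<\mu(l^4/\int l^4)$. The claim follows because $\mu$ is linear.

(iii) Every $f\in\mathcal F$ is positive on $\Omega$, so $\mu(f)<\max l^2$. Let $f_m\propto l^{2m}$ and fix $0<a<a'<\max l^2$. The set $\{l^2>a'\}$ has positive measure, because it is a nonempty relatively open subset of the support $\Omega$. Hence

$$\int_{\{l^2\le a\}}f_m\le\frac{|\Omega|\,(a/a')^m}{|\{l^2>a'\}|}\longrightarrow0.$$

It follows that $\mu(f_m)\to\max l^2$. □

**Proof of Proposition 1.** Let $X=\omega$ be uniform on $[0,1]$, let $G=g(u(X))$ with $g^*=0$, and let $Y=\varepsilon\sim\mathcal N(0,1)$ be independent of $X$. Take $r=2$ and $h=n^{-1/2}$. Let $K=Q$ be a smooth symmetric density supported on $[-1,1]$, with its maximum at zero. The calculation for the second term of (A.5) gives $n^{-1}\sum_{i,j}A_{ij}\to1$ in probability. Each example below satisfies every assumption except the one named.

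*Omitting S(a).* Take $b=n^{-1/5}$, $u\equiv0$ and $\hat g(\nu)=n^{-1}\sum_jQ_b(u(X_j)-\nu)Y_j$. Every $\Delta_i$ equals $Q(0)\bar\varepsilon/b$, where $\bar\varepsilon$ is the mean of the errors. By (A.2), $\sqrt h\,\varepsilon^\top A\Delta=O_p(\sqrt h/b)=o_p(1)$. On the other hand,

$$\sqrt h\,\Delta^\top A\Delta=Q(0)^2\,n\bar\varepsilon^2\,n^{3/20}\{1+o_p(1)\},$$

and $n\bar\varepsilon^2$ has the $\chi^2_1$ law. So $T_f\to\infty$ in probability.

*Omitting S(b).* Use the same estimator with $u(X)=\omega$ and $b=\sqrt h$. Then $\Delta=S\varepsilon$, where $S_{ij}=n^{-1}Q_b(\omega_i-\omega_j)$. By Bernstein's inequality and a union bound, all row sums of $A$ and $S$ are at most $3/2$ with probability tending to one. On this event, both operator norms are at most $3/2$ and $\|S\|_F^2\le C/b$. The matrix $M=SAS-AS-SA$ therefore has $h\|M\|_F^2=o_p(1)$. Since $\varepsilon^\top M\varepsilon$ has conditional variance $2\|M\|_F^2$,

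$$\sigma_VT_f=\sqrt h\,\varepsilon^\top A\varepsilon+\sqrt h\operatorname{tr}M+o_p(1).$$

As $A_{ij}=0$ unless $|\omega_i-\omega_j|\le h=o(b)$, we have $\sqrt h\operatorname{tr}(AS)=Q(0)+o_p(1)$. On the same event, $(S^2)_{ij}\le3Q(0)/(2nb)$, so $\sqrt h\operatorname{tr}(SAS)\le3Q(0)/2+o_p(1)$. Thus $\sqrt h\operatorname{tr}M\le-Q(0)/2+o_p(1)$. By Lemma A.3, $T_f$ cannot converge to $\mathcal N(0,1)$.

*Omitting S(c).* Take $u(X)=\omega$ and $b=n^{-1/5}$. Let $\hat g$ be a smooth function with $|\hat g|\le n^{-1/2}$ and $\hat g(\omega_i)=n^{-1/2}\operatorname{sign}\{(AY)_i\}$. Then (2.2) holds with $R=H=0$, and $\sigma_VT_f=W_n+o_p(1)$, where

$$W_n=\sqrt h\,\varepsilon^\top A\varepsilon-2\sqrt{h/n}\sum_i|(A\varepsilon)_i|.$$

By Lemma A.2(i) and (A.2), $W_n$ is bounded in $L^2$, so a centered normal limit would force $\mathbb EW_n\to0$. However,

$$\mathbb EW_n=-2\sqrt{2/\pi}\;\mathbb E\Big(nh\sum_jA_{1j}^2\Big)^{1/2}.$$

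Chebyshev's inequality, applied given $\omega_1$, shows that $nh\sum_jA_{1j}^2\to\int K^2$ in probability. Fatou's lemma then gives $\limsup_n\mathbb EW_n<0$, so $T_f$ cannot converge to $\mathcal N(0,1)$. □
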